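\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage[sort]{cite}
\newtheorem{theorem}{\bfseries Theorem}[section]
\newtheorem{lemma}{\bfseries Lemma}[section]
\newtheorem{assumption}{\bfseries Assumption}[section]
\newtheorem{definition}{\bfseries Definition}[section]
\newtheorem{proposition}{\bfseries Proposition}[section]
\newtheorem{corollary}{\bfseries Corollary}[section]
\DeclareMathOperator{\gap}{gap}
\allowdisplaybreaks

\title{\LARGE \bf
Residual-Free Finite-Time Analysis of Stackelberg Q-Value Iteration
for Almost Every Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-value iteration converges geometrically in Markov decision processes, whereas in general-sum Stackelberg games it may have no fixed point. A recent finite-time bound of Jeong and Lee presupposes a fixed point, imposes an $\epsilon$-relaxed best-response condition on every iterate, and leaves a residual error $3\epsilon/(1-\gamma)$. We dispense with both hypotheses and with the residual. For every finite game without ties in its one-step rewards, and every discount factor $\gamma$ outside a set of Hausdorff dimension zero, we prove that each trajectory converges at rate $\gamma^k$ to one of finitely many cycles. Each cycle is an exact equilibrium in periodic deterministic policies. Outside a set of discount factors of measure $\delta$, the transient and the period obey an explicit bound that is polynomial in $1/\delta$ and exponential in a polynomial of the size of the game. Examples show that exponential growth, an uncountable exceptional set, and a restriction on ties are all unavoidable. Under the hypotheses of Jeong and Lee, we also identify the optimal residual as $\gamma\epsilon/(1-\gamma)$.
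\end{abstract}

\section{INTRODUCTION}
Much of the theory of reinforcement learning rests on the contraction property of the Bellman operator. With discount factor $\gamma$, it gives Q-value iteration an error of order $\gamma^k$ after $k$ steps, and it underlies the convergence of Q-learning~\cite{watkins}. The same property holds in two-player zero-sum Markov games~\cite{shapley}.

In general-sum games this property is lost, and value iteration need not converge~\cite{kearns}. Zinkevich, Greenwald, and Littman~\cite{zinkevich} constructed turn-taking games with no deterministic stationary equilibrium, and proposed \emph{cyclic equilibria} as the proper interpretation of the output of value iteration. They proved that the iteration finds such equilibria in a special class of games, and observed experimentally that it does so in nearly all of their random games. This raises the question of whether convergence to a cycle is the general rule.

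We consider this question for Stackelberg interactions, in which a follower responds at each state to the observed action of a leader~\cite{basar}. Value iteration is a contraction in zero-sum Stackelberg games~\cite{goktas}. For leaders that may randomize, Bucarey et al.~\cite{bucarey} obtained fixed points in classes such as team games and games with myopic follower strategies, and gave examples with none. The work closest to ours is that of Jeong and Lee~\cite{jeong}, who modeled Stackelberg Q-value iteration as a switching system and proved
\begin{equation}\label{eq:JL}
\|Q^i_k-Q^i_*\|_\infty\le \frac{6}{1-\gamma}\gamma^k+\frac{3\epsilon}{1-\gamma}.
\end{equation}
Here a fixed point $Q_*$ is taken as given. Moreover, at $Q_*$ and at every iterate, each player's action must be within $\epsilon$ of the worst one for the opponent. The bound~\eqref{eq:JL} does not tend to zero. With the value $\epsilon=2/(1-\gamma)$ that is shown in~\cite{jeong} to be always admissible, it exceeds the trivial bound $2/(1-\gamma)$.

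In this paper, we keep the switching-system model of~\cite{jeong} and determine the long-run behavior of the switching signal itself. The iteration is a discontinuous piecewise affine contraction. Such maps are asymptotically periodic when their attractor avoids the discontinuities~\cite{catsigeras}, but in general they can have positive entropy~\cite{kruglikov}. Generic periodicity was proved for planar conformal families by Bruin and Deane~\cite{bruin}, and for interval maps, outside a zero-dimensional set of slopes, by Gaiv\~ao and Nogueira~\cite{gn}. In higher dimensions, Gaiv\~ao and Pires~\cite{gp} reduced it to subexponential growth of the number of itineraries together with a transversality estimate. They applied this criterion to injective affine branches separated by generically translated hyperplanes. We borrow this two-part strategy from~\cite{gn,gp}. Their theorems do not cover our system, whose branches are singular and whose switching hyperplanes are fixed and all pass through the origin. Our main new tool is an elimination argument, Lemma~\ref{lem:ties}, which bounds the number of near-ties along a stretch of a trajectory by the dimension of the system.

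Our contributions are the following. (i) For every game with tie-free rewards, and every $\gamma$ outside a set of Hausdorff dimension zero, each trajectory satisfies
\begin{equation}\label{eq:main}
\|Q_k-\bar Q_k\|_\infty\le \frac{2}{1-\gamma}\,\gamma^{k-K},\qquad k\ge K,
\end{equation}
where $(\bar Q_k)$ is one of finitely many equilibrium cycles and $K$ does not depend on the trajectory. We bound $K$ explicitly outside a set of arbitrarily small measure (Theorem~\ref{thm:main}). Convergence also holds for every fixed $\gamma$ and almost every transition kernel (Corollary~\ref{cor:kernel}). To our knowledge, these are the first global convergence results for this iteration that require no structural relation between the players' rewards and no special form of the transitions. (ii) Under the hypotheses of~\cite{jeong}, the residual in~\eqref{eq:JL} can be lowered to $\gamma\epsilon/(1-\gamma)$ and no further (Theorem~\ref{thm:eps} and Section~\ref{ex:eps}). Hence a residual-free bound has to let the limit depend on the trajectory, as~\eqref{eq:main} does. (iii) We show that $K$ can be exponential in the number of states on a whole interval of discount factors, that the exceptional set can be uncountable, and that ties in the rewards can prevent convergence to a cycle for every $\gamma\in(0,1)$ (Section~\ref{sec:examples}).

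\section{PRELIMINARIES AND PROBLEM FORMULATION}
\textbf{Stackelberg Markov games and learning dynamics.}
We use the model of~\cite{jeong}. The state space $\mathcal S$, the leader's action space $\mathcal A$, and the follower's action space $\mathcal B$ are finite, with $|\mathcal A||\mathcal B|\ge2$. At state $s$, the leader (player 1) plays $a$, and the follower (player 2) sees $a$ and plays $b$. Player $i$ earns $r^i(s,a,b)$, and the next state has law $P(\cdot\mid s,a,b)$. Both players discount by $\gamma\in[0,1)$. We regard $r=(r^1,r^2)$ and $Q=(Q^1,Q^2)$ as vectors in $\mathbb R^d$, where
\[ d:=2|\mathcal S||\mathcal A||\mathcal B|\ge4 . \]
Throughout, $\|\cdot\|$ is the maximum norm and $\log$ is the natural logarithm.

A pair of policies $(a_k,b_k)$ is \emph{greedy} for $Q_k$ if
\begin{align*}
b_k(s,a)&\in\arg\max_{b}Q^2_k(s,a,b),\\
a_k(s)&\in\arg\max_{a}Q^1_k(s,a,b_k(s,a))
\end{align*}
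for all $s$ and $a$. Put $\sigma_k(s):=(a_k(s),b_k(s,a_k(s)))$ and $V^i_k(s):=Q^i_k(s,\sigma_k(s))$. Stackelberg Q-value iteration is
\begin{equation}\label{eq:qvi}
Q^i_{k+1}(s,a,b)=r^i(s,a,b)+\gamma\sum_{s'}P(s'\mid s,a,b)V^i_k(s').
\end{equation}
A \emph{trajectory} is any sequence obeying~\eqref{eq:qvi}, with ties broken arbitrarily. A \emph{cycle} is a periodic trajectory $(\bar Q_k)_{k\in\mathbb Z}$ with periodic greedy pairs $(\bar a_k,\bar b_k)$. The fixed points $Q_*$ of~\cite{jeong} are the cycles of period one.

Every cycle yields a cyclic equilibrium in the sense of~\cite{zinkevich}. Let the players use $(\bar a_{-t},\bar b_{-t})$ at time $t\ge0$. Unrolling~\eqref{eq:qvi} shows that $\bar Q^i_{-t}$ is the true action-value function of player $i$ at time $t$. With the opponent's policy fixed, each player faces a discounted Markov decision process whose state includes $t$ modulo the period, and greediness is its optimality equation. Thus no player gains by deviating after any history. As in the fixed-point equations of~\cite{jeong}, this is the feedback notion of Stackelberg equilibrium, in which the leader commits one stage at a time.

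\vspace{0.3cm}
\textbf{Switching system.}
A \emph{mode} is a map $\sigma:\mathcal S\to\mathcal A\times\mathcal B$. There are $(|\mathcal A||\mathcal B|)^{|\mathcal S|}\le2^{d/2}$ modes. Define the row-stochastic matrix $A_\sigma\in\mathbb R^{d\times d}$ by
\[ (A_\sigma Q)^i(s,a,b):=\sum_{s'}P(s'\mid s,a,b)\,Q^i(s',\sigma(s')). \]
Then~\eqref{eq:qvi} is the affine switching system
\[ Q_{k+1}=T^\gamma_{\sigma_k}Q_k,\qquad T^\gamma_\sigma Q:=r+\gamma A_\sigma Q . \]
A \emph{word} is a finite sequence $w=(\sigma_0,\dots,\sigma_{t-1})$ of modes, greedy or not. We write $T^\gamma_w:=T^\gamma_{\sigma_{t-1}}\circ\dots\circ T^\gamma_{\sigma_0}$, and $w|j$ denotes the prefix of $w$ of length $j$.

\vspace{0.3cm}
\textbf{Problem formulation.}
The greedy pairs of $Q$ are determined by the signs of finitely many linear functionals.

\begin{definition}
A \emph{comparison} is a functional of one of the forms
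\begin{align*}
\ell(Q)&=Q^1(s,a,b)-Q^1(s,a',b'), && a\ne a',\\
\ell(Q)&=Q^2(s,a,b)-Q^2(s,a,b'), && b\ne b',
\end{align*}
where we keep only one of $\ell$ and $-\ell$. We set $\gap(Q):=\min_\ell|\ell(Q)|$.
\end{definition}

The number $J$ of comparisons is at most $\binom{d/2}{2}$, so $J\le d^2/8$ and $1+J\le2^{d/2}$.

\begin{assumption}[Normalization]\label{as:norm}
$\|r\|\le1$ and $\|Q_0\|\le1/(1-\gamma)$.
\end{assumption}

\begin{assumption}[Tie-free rewards]\label{as:gap}
$\gap(r)\ge\Delta$ for some $\Delta\in(0,1]$.
\end{assumption}

Assumption~\ref{as:norm} is implied by the normalization in~\cite{jeong}. Assumption~\ref{as:gap} can be checked from the reward table, and it holds for all $r$ outside finitely many hyperplanes. Both are in force through Section~\ref{sec:bound}. Our goal is the following property.

\begin{definition}
The iteration \emph{settles within $K$ steps} if there is a family of cycles, whose periods sum to at most $K$, with the following property. For every trajectory with $\|Q_0\|\le1/(1-\gamma)$, some time shift $(\bar Q_k)$ of one of these cycles satisfies~\eqref{eq:main}, and $Q_k$ and $\bar Q_k$ have the same unique greedy pair for all $k\ge K$.
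\end{definition}

We fix $\bar\gamma\in(0,1)$, let $\gamma$ range over $[0,\bar\gamma]$, and put
\[ H:=\frac1{1-\bar\gamma},\qquad L:=\Big\lceil 3H\log\frac{6H}{\Delta}\Big\rceil\ge6 . \]
Every $T^\gamma_\sigma$ maps the box $\mathcal Q:=\{Q:\|Q\|\le H\}$ into itself. The same holds for the box $\{Q:\|Q\|\le1/(1-\gamma)\}\subseteq\mathcal Q$.

\section{STACKELBERG Q-FUNCTION INEQUALITIES AND NEAR-TIES}
Two nearby trajectories can separate only when some comparison is close to zero. This section shows that, for most $\gamma$, this happens rarely. We begin with three elementary facts.

\begin{lemma}\label{lem:basic}
Let $w$ be a word of length $t$.
\begin{enumerate}
\item For $Q,Q'\in\mathcal Q$ and $\gamma,\gamma'\in[0,\bar\gamma]$,
\[ \|T^\gamma_wQ-T^{\gamma'}_wQ'\|\le\gamma^t\|Q-Q'\|+H^2|\gamma-\gamma'| . \]
\item If $\gap(Q)>2\|Q-Q'\|$, then $Q$ and $Q'$ have the same unique greedy pair.
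\item If $t\ge1$, then for every comparison $\ell$ and all $Q\in\mathbb R^d$,
\begin{equation}\label{eq:split}
\ell(T^\gamma_wQ)=g_{\ell,w}(\gamma)+\gamma^t h_{\ell,w}(Q).
\end{equation}
Here $h_{\ell,w}$ is a linear functional that does not depend on $\gamma$, and $g_{\ell,w}$ is a polynomial of degree less than $t$ with coefficients in $[-2,2]$ and $|g_{\ell,w}(0)|\ge\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1), iterate the inequality $\|T^\gamma_\sigma Q-T^{\gamma'}_\sigma Q'\|\le\gamma\|Q-Q'\|+H|\gamma-\gamma'|$. For 2), note that $|\ell(Q)-\ell(Q')|\le2\|Q-Q'\|$, so each comparison has the same nonzero sign at $Q$ and $Q'$. For 3), apply $\ell$ to
\[ T^\gamma_wQ=\sum_{j=0}^{t-1}\gamma^jA_{\sigma_{t-1}}\!\cdots A_{\sigma_{t-j}}r+\gamma^tA_{\sigma_{t-1}}\!\cdots A_{\sigma_0}Q . \]
The matrices are stochastic, and the term with $j=0$ is $r$.
\end{proof}

Next, we need two estimates of the classical Cartan--Remez type for the set on which a polynomial is small. We include proofs in order to fix the constants.

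\begin{lemma}[Sublevel sets]\label{lem:poly}
\leavevmode
\begin{enumerate}
\item Let $n\ge1$, let $f$ be a polynomial of degree at most $n$ with a coefficient of modulus at least $c>0$, and let $0<u\le1/2$. Then $\{x\in[0,1]:|f(x)|\le cu^n\}$ has measure at most $8nu$.
\item Let $g$ be a polynomial with coefficients in $[-2,2]$ and $|g(0)|\ge\Delta$, and let $\rho>0$. Then $\{x\in[0,\bar\gamma]:|g(x)|\le6H\rho\}$ can be covered by $L$ intervals of length $30\rho^{1/L}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) If $f$ is constant, the set is empty. Otherwise write $f(x)=\alpha\prod_{j=1}^q(x-z_j)$, so that $c\le|\alpha|\prod_j(1+|z_j|)$. At a point $x$ of the set,
\[ \prod_{j=1}^q\frac{|x-z_j|}{1+|z_j|}\le u^n\le u^q . \]
Hence some $j$ satisfies $|x-z_j|\le u(1+|z_j|)\le u(2+|x-z_j|)$, which gives $|x-z_j|\le4u$.

2) Put $\Lambda:=\log(6H/\Delta)$, $R_1:=1-\frac2{3H}$, and $R_2:=1-\frac1{3H}$. Then $|g|\le6H$ on the disc $|z|\le R_2$. Let $z_1,\dots,z_q$ be the zeros of $g$ in $|z|\le R_1$, with multiplicity, and set
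\[ F(z):=\frac{g(z)}{6H}\prod_{j=1}^q\frac{R_2^2-\bar z_jz}{R_2(z-z_j)} . \]
Each factor of the product has modulus one on $|z|=R_2$, so $|F|\le1$ on $|z|\le R_2$ by the maximum principle. Therefore
\[ 1\ge|F(0)|\ge e^{-\Lambda}(R_2/R_1)^q\ge e^{-\Lambda+q/(3H)}, \]
and $q\le3H\Lambda\le L$. The function $-\log|F|$ is harmonic and nonnegative on $|z|<R_1$, and it is at most $\Lambda$ at the origin. For $x\in[0,\bar\gamma]$, Harnack's inequality gives
\[ -\log|F(x)|\le\frac{R_1+\bar\gamma}{R_1-\bar\gamma}\,\Lambda\le6H\Lambda\le2L . \]
Since $|R_2^2-\bar z_jx|\le2R_2$, we obtain
\[ |g(x)|\ge6He^{-2L}\prod_{j=1}^q\frac{|x-z_j|}2 . \]
Let $u:=e^2\rho^{1/L}$, so that $4u\le30\rho^{1/L}$. If $u\ge1$, one interval suffices. If $u<1$ and $|x-z_j|>2u$ for all $j$, the last product exceeds $u^L$, and so $|g(x)|>6H\rho$.
\end{proof}

For $n\ge1$ and $\eta>0$, let $G_{n,\eta}$ be the set of $\gamma\in[0,\bar\gamma]$ such that
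\[ \#\{t\in\{1,\dots,n\}:\gap(T^\gamma_{w|t}Q)\le\eta\}\le d \]
for every word $w$ of length $n$ and every $Q\in\mathbb R^d$. The next lemma is the key step. From $d+1$ near-ties we eliminate the initial condition, and what remains is a nontrivial condition on $\gamma$ alone.

\begin{lemma}[Few near-ties]\label{lem:ties}
For each $n\ge1$ there is a family $\mathcal F_n$ of at most $2^{dn}$ polynomials of degree less than $n$, each with a coefficient of modulus at least $(\Delta/3)^{d+1}$, such that for every $\eta>0$,
\[ [0,\bar\gamma]\setminus G_{n,\eta}\subseteq\bigcup_{f\in\mathcal F_n}\{\gamma:|f(\gamma)|\le\eta\}. \]
\end{lemma}
\begin{proof}
Consider a word $w$ of length $n$, times $1\le t_0<\dots<t_d\le n$, and comparisons $\ell_0,\dots,\ell_d$. There are at most $2^{dn/2}(1+J)^n\le2^{dn}$ such choices. For each choice, let $g_j$ and $h_j$ be given by~\eqref{eq:split} for $\ell_j$ and $w|t_j$. The $d+1$ functionals $h_j$ on $\mathbb R^d$ are linearly dependent and do not involve $\gamma$. Fix real numbers $\lambda_j$ with $\sum_j\lambda_jh_j=0$ and $\sum_j|\lambda_j|=1$, and include in $\mathcal F_n$ the polynomial
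\[ f(\gamma):=\sum_{j=0}^d\lambda_j\gamma^{n-t_j}g_j(\gamma). \]
Its degree is less than $n$. By~\eqref{eq:split}, for every $Q\in\mathbb R^d$,
\[ f(\gamma)=\sum_{j=0}^d\lambda_j\gamma^{n-t_j}\,\ell_j(T^\gamma_{w|t_j}Q). \]
If $\gamma\notin G_{n,\eta}$, then for some choice and some $Q$ we have $|\ell_j(T^\gamma_{w|t_j}Q)|\le\eta$ for all $j$, and so $|f(\gamma)|\le\eta$.

It remains to bound from below the largest modulus $c$ of a coefficient of $f$. Consider the coefficient of $\gamma^{n-t_j}$. The terms with index $i<j$ contribute nothing to it, the $j$th term contributes $\lambda_jg_j(0)$, and a term with $i>j$ contributes at most $2|\lambda_i|$ in modulus. Hence
\[ \Delta|\lambda_j|\le c+2\sum_{i>j}|\lambda_i| . \]
For $u_j:=c/2+\sum_{i\ge j}|\lambda_i|$, this gives $u_j\le(1+2/\Delta)u_{j+1}\le(3/\Delta)u_{j+1}$. Since $u_0\ge1$ and $u_{d+1}=c/2$, we conclude that $c\ge(\Delta/3)^{d+1}$.
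\end{proof}

\section{FINITE-TIME ANALYSIS OF STACKELBERG Q-VALUE ITERATION}
\subsection{Construction of a Periodic Comparison System}
We will compare each trajectory with the periodic solution of a periodically switched system. The first step is to count switching signals. Let $\mathcal W_N(\gamma)$ be the set of words $(\sigma_0,\dots,\sigma_{N-1})$ produced by trajectories with discount factor $\gamma$ that start anywhere in $\mathcal Q$.

\begin{proposition}\label{prop:count}
Let $n,N\ge1$, $\eta\in(0,1]$, and $\Gamma_\eta:=e^{d^2}(9H/\eta)^{d+2}$. Then
\[ \Big|\bigcup_{\gamma\in G_{n,\eta}}\mathcal W_N(\gamma)\Big|\le\Gamma_\eta\,e^{d^2N/(2n)} . \]
\end{proposition}
\begin{proof}
Divide $\mathcal Q\times[0,\bar\gamma]$ into cells with sides at most $\eta/4$ in the coordinates of $Q$ and at most $\eta/(4H^2)$ in $\gamma$. This requires at most $\lceil8H/\eta\rceil^d\lceil4H^2/\eta\rceil\le(9H/\eta)^{d+2}$ cells. Fix a cell that contains a point $(\hat Q,\hat\gamma)$ with $\hat\gamma\in G_{n,\eta}$. Form the prefix tree of the words of length $N$ produced by trajectories with $(Q_0,\gamma)$ in this cell.

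Let $v$ be a node of depth $t<N$. By Lemma~\ref{lem:basic}, every such trajectory whose word begins with $v$ satisfies $\|Q_t-T^{\hat\gamma}_v\hat Q\|\le\eta/2$. If $\gap(T^{\hat\gamma}_v\hat Q)>\eta$, the same lemma shows that all these trajectories have the same mode at time $t$. Hence $v$ can have more than one child only if $\gap(T^{\hat\gamma}_v\hat Q)\le\eta$.

The definition of $G_{n,\eta}$ allows arbitrary words and starting points. Applying it to consecutive blocks of $n$ modes, with the last block extended arbitrarily, shows that a path from the root contains at most
\[ 1+d\lceil N/n\rceil\le2d+dN/n \]
nodes with more than one child. Every node has at most $2^{d/2}\le e^{d/2}$ children. The tree therefore has at most $e^{d^2+d^2N/(2n)}$ leaves. Summing over the cells gives the claim.
\end{proof}

Call $\gamma\in[0,\bar\gamma]$ \emph{$N$-regular} if
\[ \gap(T^\gamma_w0)>2H\bar\gamma^N\quad\text{for all }w\in\mathcal W_N(\gamma). \]
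The next two propositions show that regularity is typical and that it forces periodic switching.

\begin{proposition}\label{prop:cover}
Let $n,N\ge1$ and $\eta\in(0,1]$. The points of $G_{n,\eta}$ that are not $N$-regular can be covered by at most $JL\,\Gamma_\eta e^{d^2N/(2n)}$ intervals of length $30e^{-N/(HL)}$.
\end{proposition}
\begin{proof}
At such a point, $|g_{\ell,w}(\gamma)|\le2H\bar\gamma^N\le6He^{-N/H}$ for some comparison $\ell$ and some word $w$ counted in Proposition~\ref{prop:count}. For each pair $(\ell,w)$, apply part 2) of Lemma~\ref{lem:poly} with $\rho=e^{-N/H}$.
\end{proof}

\begin{proposition}\label{prop:settle}
If $\gamma$ is $N$-regular and $N+|\mathcal W_N(\gamma)|\le K$, then the iteration settles within $K$ steps.
\end{proposition}
\begin{proof}
Let $w\in\mathcal W_N(\gamma)$. Every point of $T^\gamma_w\mathcal Q$ is within $H\bar\gamma^N$ of $T^\gamma_w0$. By Lemma~\ref{lem:basic}, all points of $T^\gamma_w\mathcal Q$ therefore have the same unique greedy pair.

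Along a trajectory in $\mathcal Q$, each window $w_k:=(\sigma_k,\dots,\sigma_{k+N-1})$ belongs to $\mathcal W_N(\gamma)$, and $Q_{k+N}\in T^\gamma_{w_k}\mathcal Q$. Thus $w_k$ determines $\sigma_{k+N}$. It follows that $w_{k+1}=\Phi(w_k)$ for a self-map $\Phi$ of $\mathcal W_N(\gamma)$ that does not depend on the trajectory. The periods of the periodic orbits of $\Phi$ sum to at most $|\mathcal W_N(\gamma)|$. The window enters one of these orbits, say of period $p$, at a time $k_0<|\mathcal W_N(\gamma)|$.

Extend $(\sigma_k)_{k\ge k_0}$ to a $p$-periodic sequence $(\bar\sigma_k)_{k\in\mathbb Z}$, and consider the comparison system
\[ \bar Q_{k+1}=r+\gamma A_{\bar\sigma_k}\bar Q_k . \]
By the contraction principle it has a unique $p$-periodic solution, and $\|\bar Q_k\|\le1/(1-\gamma)$. Up to a time shift, this solution depends only on the periodic orbit of $\Phi$. For $k\ge k_0+N$, both $Q_k$ and $\bar Q_k$ lie in $T^\gamma_{w_{k-N}}\mathcal Q$, so they have the same unique greedy pair, whose mode is $\bar\sigma_k$. By periodicity, $(\bar Q_k)$ is a cycle of~\eqref{eq:qvi}. Finally,
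\[ Q_{k+1}-\bar Q_{k+1}=\gamma A_{\bar\sigma_k}(Q_k-\bar Q_k),\qquad k\ge k_0, \]
and $\|Q_{k_0}-\bar Q_{k_0}\|\le2/(1-\gamma)$ under Assumption~\ref{as:norm}. Since $k_0+N\le K$, this proves~\eqref{eq:main}.
\end{proof}

\subsection{Finite-Time Error Bound}\label{sec:bound}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $P$ be any transition kernel, and let Assumptions~\ref{as:norm} and~\ref{as:gap} hold.
\begin{enumerate}
\item There is a set $E\subset[0,1)$ of Hausdorff dimension zero such that, for every $\gamma\in[0,1)\setminus E$, the iteration settles within $K$ steps for some finite $K$. In particular, every trajectory has a limit cycle $(\bar Q_k)$ with
\[ \|Q_k-\bar Q_k\|\le\frac2{1-\gamma}\gamma^{k-K},\qquad k\ge K . \]
\item Let $\delta\in(0,1)$ and $n:=\lceil d^2HL\rceil$. For all $\gamma\in[0,\bar\gamma]$ outside a set of Lebesgue measure at most $\delta$, the iteration settles within
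\[ K_\delta:=\big(2^{dn}/\delta\big)^{10dn} \]
steps.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $E_{\bar\gamma}$ be the set of $\gamma\in[0,\bar\gamma]$ that are not $N$-regular for any $N$. Fix arbitrary integers $n,j\ge1$. Letting $N\to\infty$ in Proposition~\ref{prop:cover} gives
\[ \dim_{\rm H}(E_{\bar\gamma}\cap G_{n,1/j})\le\frac{d^2HL}{2n}. \]
By Lemma~\ref{lem:ties}, a point of $[0,\bar\gamma]$ outside $\bigcup_jG_{n,1/j}$ is a root of one of the finitely many nonzero polynomials in $\mathcal F_n$. Countable stability of Hausdorff dimension now yields $\dim_{\rm H}E_{\bar\gamma}\le d^2HL/(2n)$. As $n$ is arbitrary, this dimension is zero. Let $E$ be the union of the sets $E_{\bar\gamma}$ along a sequence $\bar\gamma\uparrow1$, and apply Proposition~\ref{prop:settle}.

2) Put $Z:=2^{dn}/\delta$ and $\eta:=Z^{-3n}$. Since $d\ge4$ and $n\ge96$, we have $8n/Z\le\delta/2$. Also $(d+1)\log(3/\Delta)\le n$, so $\eta\le(\Delta/3)^{d+1}Z^{-2n}$. Lemma~\ref{lem:ties} and part 1) of Lemma~\ref{lem:poly}, with $u=Z^{-2}$, show that $[0,\bar\gamma]\setminus G_{n,\eta}$ lies in a set of measure at most
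\[ 2^{dn}\cdot8nZ^{-2}\le8n/Z\le\delta/2 . \]
Next, $e^{d^2}\le Z$, $9H\le Z$, and $d+2\le3d/2$, so
\[ \Gamma_\eta\le Z^{1+(3n+1)(d+2)}\le Z^{5dn-1}. \]
Choose $N:=\lceil10dnHL\log Z\rceil$ and put $Y:=e^{N/(2HL)}$. Then $Z^{5dn}\le Y\le2Z^{5dn}$, and the choice of $n$ gives $e^{d^2N/(2n)}\le Y$. By Proposition~\ref{prop:cover} and $JL\le n/8$, the points of $G_{n,\eta}$ that are not $N$-regular lie in a set of measure at most
\[ JL\,\Gamma_\eta Y\cdot30Y^{-2}\le30JL/Z\le4n/Z\le\delta/2 . \]
Every remaining $\gamma$ is $N$-regular and belongs to $G_{n,\eta}$. For such $\gamma$, Proposition~\ref{prop:count} and $N\le2HLY$ give
\[ N+|\mathcal W_N(\gamma)|\le(2HL+\Gamma_\eta)Y\le4Z^{10dn-1}\le K_\delta . \]
Proposition~\ref{prop:settle} finishes the proof.
\end{proof}

The exceptional sets depend neither on $Q_0$ nor on the tie-breaking rule, and $K_\delta$ does not depend on $P$. The quantity $\log K_\delta$ is bounded by a polynomial in $d$, $H$, $\log(1/\Delta)$, and $\log(1/\delta)$. Part 1) also shows that an equilibrium in periodic deterministic policies exists for every $\gamma\notin E$.

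When the discount factor is prescribed, the genericity can be placed on the transitions instead.

\begin{corollary}\label{cor:kernel}
Fix any $\gamma=\bar\gamma\in(0,1)$ and any rewards satisfying Assumptions~\ref{as:norm} and~\ref{as:gap}. Let $|\mathcal S|\ge2$, and draw the laws $P(\cdot\mid s,a,b)$ independently and uniformly from the probability simplex. With probability at least $1-d^2\delta/\gamma$, the iteration settles within $K_\delta$ steps. In particular, it settles within finitely many steps for almost every $P$.
\end{corollary}
\begin{proof}
The kernels form a convex polytope of dimension $D$, with $1\le D\le d^2$. Let $U$ be the kernel whose rows are all uniform. Write $P=\tau P'+(1-\tau)U$, where $P'$ is on the boundary of the polytope and $\tau\in(0,1]$. Then $\tau$ is independent of $P'$ and has density $D\tau^{D-1}$. Thus $\tau\gamma$ has density at most $d^2/\gamma$.

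The part $(1-\tau)U$ of the kernel adds the same number to all entries of $Q^i$. By induction on the length of $w$, the vectors $T_wQ$ for the games $(P,\gamma)$ and $(P',\tau\gamma)$ differ by one constant for each player. Comparisons are unaffected by such constants. Hence the two games have the same set $\mathcal W_N$, and the hypothesis of Proposition~\ref{prop:settle} holds for both or for neither. This hypothesis is a Borel condition on $P$, because for each $w$ the set of kernels with $w\in\mathcal W_N$ is closed, by compactness of $\mathcal Q$.

Take $K=K_\delta$ and $N$ as in the proof of part 2) of Theorem~\ref{thm:main}. For each $P'$, that proof shows that the hypothesis fails on a set of discount factors in $[0,\gamma]$ of measure at most $\delta$. Integrating over $P'$ gives the result.
\end{proof}

\subsection{The Optimal Residual Under Epsilon-Relaxation}
We return to the condition of~\cite{jeong}. Call $Q$, with a chosen greedy pair, \emph{$\epsilon$-relaxed} if at each state $s$ the selected joint action $(a,b)$ satisfies
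\begin{align*}
Q^1(s,a,b)&\le\min_{b'}Q^1(s,a,b')+\epsilon,\\
Q^2(s,a,b)&\le\min_{a'}Q^2(s,a',b)+\epsilon .
\end{align*}
The next result holds for all $\gamma$ and does not need Assumption~\ref{as:gap}. Its first part uses the one-step inequalities of~\cite{jeong} and only avoids a loss in combining them. Section~\ref{ex:eps} shows that the resulting residual is optimal.

\begin{theorem}\label{thm:eps}
Suppose that a fixed point $Q_*$ and all iterates $Q_k$ are $\epsilon$-relaxed, and let $e_k:=\|Q_k-Q_*\|$. Then
\begin{equation}\label{eq:sharp}
e_k\le\gamma^ke_0+\frac{\gamma(1-\gamma^k)}{1-\gamma}\,\epsilon .
\end{equation}
If moreover $\epsilon\le(1-\gamma)\gap(Q_*)/4$, then $e_k\le2\gamma^ke_0$ for all $k\ge0$.
\end{theorem}
\begin{proof}
Fix a state and omit it from the notation. Then
\begin{align*}
V^1_k&\le Q^1_k(a_k,b_*(a_k))+\epsilon\\
&\le Q^1_*(a_k,b_*(a_k))+e_k+\epsilon\le V^1_*+e_k+\epsilon,\\
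V^2_k&\le Q^2_k(a_*,b_k(a_k))+\epsilon\\
&\le Q^2_*(a_*,b_k(a_k))+e_k+\epsilon\le V^2_*+e_k+\epsilon .
\end{align*}
The roles of $Q_k$ and $Q_*$ can be exchanged. Hence $e_{k+1}\le\gamma(e_k+\epsilon)$, which gives~\eqref{eq:sharp}.

We prove the second claim by induction, with $g:=\gap(Q_*)$. If $e_k<g/2$, then $Q_k$ and $Q_*$ have the same mode, so $e_{k+1}\le\gamma e_k$. Otherwise~\eqref{eq:sharp} gives $g/2\le\gamma^ke_0+g/4$. Applying~\eqref{eq:sharp} again, $e_{k+1}\le\gamma^{k+1}e_0+\gamma g/4\le2\gamma^{k+1}e_0$.
\end{proof}

When Theorems~\ref{thm:main} and~\ref{thm:eps} both apply, the whole limit cycle lies within $\gamma\epsilon/(1-\gamma)$ of $Q_*$.

\section{EXAMPLES AND LOWER BOUNDS}\label{sec:examples}
We examine the sharpness of the results on four games that can be solved exactly. An action is written $(x,y;\nu)$, where $x$ and $y$ are the rewards of the leader and the follower, and $\nu$ is the law of the next state. Each game has a sink $o$ with action $(0,0;o)$ and initial values zero. At each state at most one player, the \emph{owner}, has a choice. Since $V_0$ determines $Q_1$, it suffices to specify $V_0$.

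To obtain common action sets $\mathcal A=\mathcal B=\{1,2\}$, give a player without a choice a duplicate action that lowers only that player's reward and initial Q-value, by $1/2$. The duplicate is never selected. In the games below it creates no reward ties and does not affect $\epsilon$-relaxation.

\subsection{The Residual in Theorem~\ref{thm:eps} Is Optimal}\label{ex:eps}
Fix $\gamma\in(0,1)$ and a small $q>0$. The follower owns a state $s$, and the leader owns a state $u$:
\begin{align*}
s:\ &\text{stay}=(1,q^3;s), &&\text{go}=(0,0;(1-q)s+qu),\\
u:\ &\text{stop}=(q,q;o), &&\text{pass}=(0,0;s).
\end{align*}
Under (stay, pass), we have $V^1(s)=1/(1-\gamma)$, $V^1(u)=\gamma/(1-\gamma)$, and $V^2=q^3V^1$. These choices are strictly greedy if $q<\gamma/(1-\gamma)$, so they define a fixed point $Q_*$. Under (go, stop), we have $V^i(u)=q$ and $V^i(s)=\beta q$, where $\beta:=\gamma q/(1-\gamma+\gamma q)$. These choices are strictly greedy if $q^2<(1-\gamma)\beta$, which holds for small $q$. They define a second fixed point $Q_{**}$.

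The largest slack at the two fixed points is $Q^1_*(s,\text{stay})-Q^1_*(s,\text{go})=1+\gamma q$, so both are $\epsilon$-relaxed with $\epsilon=1+\gamma q$. Start from $Q_0=Q_{**}$. The leader's entry at $(s,\text{stay})$ gives, for all $k$,
\[ \frac{\|Q^1_k-Q^1_*\|}{\epsilon}\ge\frac{\gamma/(1-\gamma)-\gamma\beta q}{1+\gamma q}. \]
The right side tends to $\gamma/(1-\gamma)$ as $q\to0$. Scaling down all rewards preserves this ratio and achieves the normalization of~\cite{jeong}. Thus the coefficient $\gamma/(1-\gamma)$ cannot be lowered for any $\gamma\in(0,1)$.

\subsection{Exponential Transients and Periods}\label{ex:exp}
\begin{proposition}
For each $m\ge1$ there are a game with $12m+13$ states, two actions per player, and $\Delta=1/8$, and an initial condition with $\|Q_0\|\le1$, such that the following holds for every $\gamma\in(1/4,1/2)$. If $(\bar Q_k)$ is a cycle with $Q_k-\bar Q_k\to0$, then its period is at least $2^m$, and $\|Q_k-\bar Q_k\|>1/10$ at $k=2^{m+1}$.
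\end{proposition}
\begin{proof}
We simulate a binary counter with gates, in the spirit of the circuit reductions in~\cite{daskalakis,jin}. A \emph{gate} is an owned state with two inputs $u,v$, possibly equal, which are gates owned by the other player. The action stop pays $1/8$ to the owner and $1$ to the other player, and leads to $o$. The action pass pays nothing and leads to $\frac12u+\frac12v$. A gate \emph{holds} the bit $1$ if the non-owner's value is $1$, and the bit $0$ if that value is in $[0,\gamma^2]$.

Suppose that at time $k$ every gate holds a bit and every owner's value is in $[0,\gamma]$. At time $k+1$, the owner's Q-value of pass is at most $\gamma^3<1/8$ if both inputs held $0$. Otherwise it lies in $[\gamma/2,\gamma]$ and exceeds $1/8$. In the first case the owner stops, and the gate holds $1$. In the second case the owner passes, and the non-owner's value lies in $[0,\gamma^2]$. Hence the hypothesis persists, and each gate computes the NOR of its inputs in one step.

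Consider the Boolean system
\begin{align*}
c_0^+&=c_0, & z^+&=z\vee c_m,\\
x_j^+&=x_j\oplus c_{j-1}, & c_j^+&=x_j\wedge c_{j-1}\quad(1\le j\le m),
\end{align*}
started with $c_0=1$ and all other variables $0$. The update of each of the $4m+4$ literals has the form $(p_1\vee p_2)\wedge(p_3\vee p_4)$ for literals $p_1,\dots,p_4$. This equals $\mathrm{NOR}(\mathrm{NOR}(p_1,p_2),\mathrm{NOR}(p_3,p_4))$. For each literal we therefore use one leader-owned gate fed by two follower-owned gates. Initialize the non-owner's value at each literal gate to the initial bit of that literal, and all other values to $0$. At iteration $2t$, the literal gates hold the Boolean state at time $t$.

The variable $c_j$ repeats every second pulse of $c_{j-1}$ with a delay of one step. By induction, $c_j(t)=1$ exactly when $t=j-1+2^ji$ for some $i\ge1$. Thus $c_m$ has least eventual period $2^m$, and $z(t)=1$ exactly when $t\ge m+2^m$. The owner's Q-values of pass for the two bits differ by at least $\gamma/2-\gamma^3>1/10$. If the limit cycle has period $p$, then $\bar Q_{2t}=\lim_{j\to\infty}Q_{2(t+pj)}$. The gate of $c_m$ shows that $2^m$ divides $p$. The gate of $z$ at $t=2^m$ gives the error bound.
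\end{proof}

Hence, for $\bar\gamma=1/2$, $\Delta=1/8$, and $\delta<1/4$, any valid replacement for $K_\delta$ grows at least like $2^{\Omega(d)}$.

\subsection{Uncountably Many Exceptional Discount Factors}
Consider the tie-free game in which the follower owns $v$, the leader owns $u$, and a state $y$ has the single action $(0,0;u)$:
\begin{align*}
v:\ &\text{stop}=(1,\tfrac12;o), &&\text{pass}=(0,0;u),\\
u:\ &\text{left}=(0,1;\tfrac12v+\tfrac12y), &&\text{right}=(\tfrac18,0;\tfrac12o+\tfrac12y).
\end{align*}

\begin{proposition}
For uncountably many $\gamma\in[1/3,1/2]$, this game has a trajectory satisfying Assumption~\ref{as:norm} that converges to no cycle.
\end{proposition}
\begin{proof}
Let all initial values be zero except $V^2_0(u)$, and put $x_k:=V^2_k(u)$. By induction, $0\le V^1_k\le1$ and $V^1_k(u)\le\gamma$. The follower stops at time $k+1$ if $\gamma x_k<1/2$, and passes if $\gamma x_k>1/2$. At time $k+2$, the leader's advantage of left over right is $\gamma V^1_{k+1}(v)/2-1/8$. This is positive after stop, and at most $\gamma^3/2-1/8<0$ after pass. Therefore, as long as no tie occurs, $\xi_j:=x_{2j}/(1+\gamma/4)$ obeys
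\begin{equation}\label{eq:rot}
\xi_{j+1}=\lambda\xi_j+\mathbf 1\{\xi_j<\theta\},
\end{equation}
where $\lambda:=\gamma^2/2$ and $\theta:=2/(\gamma(4+\gamma))$.

This is a contracted rotation, and we use the standard series that relates it to a rigid rotation; see~\cite{laurent}. For irrational $\alpha\in(1/2,1)$ and $t\in[0,1)$, let
\[ \psi_\alpha(t):=(1-\lambda)\sum_{i\ge1}\lambda^{i-1}\lfloor t+i\alpha\rfloor . \]
This function is strictly increasing, since its jumps are dense, and it takes values in $[0,1/(1-\lambda)]$. Shifting the summation index gives
\[ \psi_\alpha\big((t-\alpha)\bmod1\big)=\lambda\psi_\alpha(t)+\mathbf 1\{t<\alpha\}. \]
The number $\psi_\alpha(\alpha)$ is continuous in $\gamma$. At $\gamma=1/3$ it is at most $18/17<18/13=\theta$, and at $\gamma=1/2$ it is at least $1>8/9=\theta$. Hence $\psi_\alpha(\alpha)=\theta$ at some $\gamma_\alpha\in(1/3,1/2)$. For fixed $\gamma$, the number $\psi_\alpha(\alpha)$ is strictly increasing in $\alpha$, so the values $\gamma_\alpha$ are distinct.

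Take $\gamma=\gamma_\alpha$ and $t_j:=(1/2-j\alpha)\bmod1$, which never equals $\alpha$. Then $\xi_j=\psi_\alpha(t_j)$ solves~\eqref{eq:rot} without ties, and $x_0\le9/7<1/(1-\gamma)$. The binary sequence $\xi_{j+1}-\lambda\xi_j=\mathbf 1\{t_j<\alpha\}$ has irrational frequency $\alpha$, so it is not eventually periodic. Since $Q^2_{2j+1}(v,\text{pass})=\gamma(1+\gamma/4)\xi_j$, the trajectory converges to no cycle.
\end{proof}

\subsection{Ties in the Rewards}
Finally, Assumption~\ref{as:gap} cannot be omitted from Theorem~\ref{thm:main}. Take states $y_j$, $j\in\mathbb Z/3\mathbb Z$, each with the single action $(0,0;\frac34y_j+\frac14y_{j+1})$. Add a follower-owned state $s$ with actions $(1,0;o)$ and $(0,0;y_0)$, whose rewards for the follower are tied, and a state $u$ with the single action $(0,0;s)$. Let $\omega:=e^{2\pi\mathrm i/3}$ and $V^2_0(y_j):=\operatorname{Re}\omega^j$, and let all other initial values be zero.

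Then $V^2_k(y_0)=\gamma^k\operatorname{Re}\mu^k$, where $\mu:=(3+\omega)/4$. The argument $\phi$ of $\mu$ satisfies $2\cos2\phi=11/7$. This is not an algebraic integer, so $\phi/\pi$ is irrational. The leader's Q-value at $u$ at time $k+2$ equals $\gamma\mathbf 1\{\cos k\phi<0\}$, which takes both of its values infinitely often along every arithmetic progression. Hence, for every $\gamma\in(0,1)$, the trajectory converges to no cycle.

\section{CONCLUSIONS}
We showed that, with tie-free rewards and outside a zero-dimensional set of discount factors, Stackelberg Q-value iteration converges at the single-agent rate $\gamma^k$ to an exact cyclic equilibrium. No fixed point and no condition on the iterates are needed. We also determined the optimal residual under $\epsilon$-relaxation. The settling time $K_\delta$ is a worst-case guarantee and is far too large to serve as a practical stopping rule. With the other parameters fixed, our upper bound on the logarithm of the settling time is $O(d^6)$ and our lower bound is $\Omega(d)$. Closing this gap remains open. So do the case in which $\gamma$ and $P$ are both fixed and only the rewards are perturbed, and the extension to sample-based Stackelberg Q-learning.

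\end{document}
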